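# On reciprocal systems and averaging: a short proof of the passive and reciprocal behavior theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $P(\frac{d}{dt})i=Q(\frac{d}{dt})v$, not necessarily controllable, where $P$ and $Q$ are square real polynomial matrices and $[P\ \ {-Q}]$ has full row rank. Hughes proved that it is the driving-point behavior of a network of resistors, inductors, capacitors and transformers exactly when it is passive and reciprocal. When $Q^{-1}P$ exists and is proper, he showed that this is also equivalent to the existence of a passive signature symmetric realization. We give a short proof of both results. The realization is obtained in closed form, by averaging an observable passive realization with its transpose. The proof needs no Riccati equation, no induction on degree and no separate treatment of singular cases. The realization it produces is in general not minimal.

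## 1 Introduction

A linear system is reciprocal if its response is unchanged when the points of excitation and measurement are exchanged. Networks of resistors, inductors, capacitors and transformers (RLCT networks) are reciprocal, and they are also passive. Classical network synthesis supplies a converse for transfer functions. A proper, symmetric, positive-real matrix has a realization that is both passive and signature symmetric, and such a realization can be built as an RLCT network (Youla and Tissi, 1966; Willems, 1972; Anderson and Vongpanitlerd, 1973).

A transfer function determines the trajectories of a system only under controllability, which networks such as those of Bott and Duffin lack. Çamlıbel, Willems and Belur (2003) therefore asked which sets of trajectories occur at the ports of an RLCT network. Hughes (2019) answered this question with his two-part *passive and reciprocal behavior theorem*, restated below as Theorems 6 and 7.

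Our aim is a simpler proof of that theorem. Suppose the transfer function is proper and symmetric. Drive an observable passive realization and its transpose with the same input, and average the two outputs. The resulting realization is passive, and exchanging its two halves is a signature symmetry. The only danger is that the second half introduces new trajectories. It does not, because the transpose of an observable realization is controllable, so its trajectories are determined by the transfer function that the two halves share.

Section 2 fixes notation, and Section 3 compares our argument with earlier ones. The theorem is stated in Section 4. Section 5 contains the averaging lemma (Lemma 10), Section 6 deduces the theorem, and Section 7 gives an example. The known facts about realizations and passivity that we need are proved in Appendices A and B. Beyond textbook linear algebra, linear systems theory and analysis, we quote only Tellegen's theorem and Youla's spectral factorization theorem.

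## 2 Notation and preliminaries

Constant matrices are real. Polynomial and rational matrices have real coefficients and indeterminate $\xi$, and their rank is taken over $\mathbb R(\xi)$ unless they are evaluated at a point. We write $H^\sim(\xi)=H(-\xi)^T$, and $\operatorname{col}$ stacks blocks vertically. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. For Smith and row-reduced forms, see Kailath (1980).

As in Polderman and Willems (1998), trajectories are locally integrable functions on $\mathbb R$, identified when equal almost everywhere. Differential equations hold in the sense of distributions.

Let $\mathcal D_+$ denote the smooth functions that vanish on some half-line $(-\infty,t_0]$. If $p$ is a nonzero polynomial and $w\in\mathcal D_+$, then $p(\frac{d}{dt})z=w$ has exactly one solution in $\mathcal D_+$. This solution vanishes on every left half-line on which $w$ does. Thus $\mathcal D_+$ is a vector space over $\mathbb R(\xi)$, and we write $Hw$ for the action of a rational matrix $H$ on $w\in\mathcal D_+$. On $\mathcal D_+$, the convolution $(w_1\star w_2)(t)=\int_{\mathbb R} w_1(\tau)^Tw_2(t-\tau)\,d\tau$ satisfies

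$$(Hw_1)\star w_2=w_1\star(H^Tw_2)\quad\text{for polynomial }H. \tag{2.1}$$

The systems under study are the behaviors

$$\mathcal B=\{(i,v)\mid P(\tfrac{d}{dt})i=Q(\tfrac{d}{dt})v\},\qquad P,Q\in\mathbb R^{n\times n}[\xi],\quad \operatorname{rank}[P\ \ {-Q}]=n. \tag{2.2}$$

A special case, with $(u,y)$ in the role of $(i,v)$, is

$$\hat{\mathcal B}=\{(u,y)\mid \hat P(\tfrac{d}{dt})u=\hat Q(\tfrac{d}{dt})y\},\qquad \hat Q\text{ nonsingular},\quad G:=\hat Q^{-1}\hat P\text{ proper}. \tag{2.3}$$

We call $(A,B,C,D)$, with $A\in\mathbb R^{d\times d}$ and $d\ge0$, a *realization* of $\hat{\mathcal B}$ if $\hat{\mathcal B}$ consists exactly of those $(u,y)$ for which some $x$ satisfies

$$\dot x=Ax+Bu,\qquad y=Cx+Du. \tag{2.4}$$

In that case $D+C(\xi I-A)^{-1}B=G$, since both sides send $u\in\mathcal D_+$ to the unique $y\in\mathcal D_+$ with $(u,y)\in\hat{\mathcal B}$. To a realization we attach a matrix and its quadratic form:

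$$M=\begin{bmatrix}-A&-B\\ C&D\end{bmatrix},\qquad m(x,u)=u^T(Cx+Du)-x^T(Ax+Bu).$$

The realization is *passive* if $M+M^T\ge0$, that is, if $m\ge0$. It is *signature symmetric*, with signature matrices $\Sigma_i$ and $\Sigma_e$, if

$$\Sigma_iA=A^T\Sigma_i,\qquad \Sigma_iB=C^T\Sigma_e,\qquad \Sigma_eD=D^T\Sigma_e. \tag{2.5}$$

Equivalently, $\operatorname{diag}(-\Sigma_i,\Sigma_e)M$ is symmetric.

The next two lemmas are standard, and are proved in Appendix A.

**Lemma 1.** *Every $\hat{\mathcal B}$ as in (2.3) has a realization with $(C,A)$ observable for which there is a polynomial matrix $R$ satisfying*

$$\xi R=RA+\hat QC,\qquad \hat P=RB+\hat QD,\qquad \operatorname{rank}[R\ \ \hat Q](\lambda)=n\ \text{ for all }\lambda\in\mathbb C. \tag{2.6}$$

**Lemma 2.** *Let $H,H_0$ be polynomial matrices and let $w$ be smooth. If $H(\frac{d}{dt})\ell=H_0(\frac{d}{dt})w$ has a locally integrable solution $\ell$, then it has a smooth one. If $w$ vanishes on $(-\infty,t_0]$, the smooth solution can be chosen to vanish there too.*

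## 3 Earlier constructions of signature symmetric realizations

In a minimal realization of a proper, symmetric, positive-real matrix, passivity gives a storage matrix $X>0$, and symmetry gives a nonsingular symmetric $S$ with $SA=A^TS$ and $SB=C^T$. The classical task is to choose $X$ and the coordinates so that $X=I$ and $S$ is a signature matrix. This is achieved in Willems (1972, Part II, Theorem 7), and by balancing in Reis and Willems (2011).

Without controllability, an observable realization has no such $S$. Hughes (2019) overcomes this in five stages.

1. He adjoins unobservable states so that $S$ exists.
2. For $D+D^T>0$, he constructs $X>0$ on the enlarged state space. This uses a convex combination of two Riccati solutions, an analysis of Jordan chains on the imaginary axis, a Sylvester equation and a Lyapunov inequality.
3. He reduces singular $D+D^T$ to that case by an induction with two kinds of reduction step.
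4. He reconciles $X$ with $S$ by simultaneous diagonalization.
5. A further decomposition handles singular $Q$ and improper $Q^{-1}P$.

The theorem is used or surveyed in Hughes (2018), Hughes and Branford (2021) and Pates (2022). We know of no other proof of it.

In the present proof, Lemma 10 replaces stages 1–4. Stage 5 disappears because that lemma allows an external signature $\Sigma_e$. Both proofs use the characterization of passivity in Hughes (2017), which does not involve reciprocity. We state it as Lemma 12 and include a short proof.

Several ingredients are borrowed. For transfer functions, symmetrizing a realization through $G=\frac12(G+G^T)$ is an old device. We recall it from nonminimal reciprocal synthesis, where it is associated with Koga (1968); see also Anderson and Vongpanitlerd (1973). Baran et al. (2026, Theorems 3.2 and 3.3) use the same doubling for a different symmetry. Lemmas 8 and 9 are results of Hughes (2019), and our proofs of them are condensed variants of his. The passage from a realization to a network is the reactance extraction method of Youla and Tissi (1966). The point added here is that averaging an *observable* realization preserves the whole behavior, including its uncontrollable modes.

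## 4 Passive and reciprocal behaviors

We use the same definitions as Hughes (2019). The first is due to Newcomb (1966), and the other two to Hughes (2017).

**Definition 3 (Reciprocal system).** $\mathcal B$ is *reciprocal* if $v_b\star i_a=i_b\star v_a$ for all trajectories $(i_a,v_a)$ and $(i_b,v_b)$ of $\mathcal B$ that lie in $\mathcal D_+$.

**Definition 4 (Passive system).** $\mathcal B$ is *passive* if to each $(i,v)\in\mathcal B$ and $t_0\in\mathbb R$ there corresponds $\kappa\in\mathbb R$ with the following property. Every $(\tilde i,\tilde v)\in\mathcal B$ that agrees with $(i,v)$ before $t_0$ satisfies $-\int_{t_0}^{t_1}\tilde i^T\tilde v\,dt<\kappa$ for all $t_1\ge t_0$.

**Definition 5 (Positive-real pair).** $(P,Q)$ is a *positive-real pair* if:

- (a) $P(\lambda)Q(\bar\lambda)^T+Q(\lambda)P(\bar\lambda)^T\ge0$ whenever $\operatorname{Re}\lambda>0$;
- (b) $[P\ \ {-Q}](\lambda)$ has rank $n$ whenever $\operatorname{Re}\lambda\ge0$;
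- (c) for $p\in\mathbb R^n[\xi]$ and $\lambda\in\mathbb C$, the equations $p^T(PQ^\sim+QP^\sim)=0$ and $p(\lambda)^T[P\ \ {-Q}](\lambda)=0$ force $p(\lambda)=0$.

An *RLCT network* joins $n$ ports and finitely many elements according to Kirchhoff's laws. A resistor, inductor or capacitor obeys $v_k=ci_k$, $v_k=c\frac{di_k}{dt}$ or $i_k=c\frac{dv_k}{dt}$ respectively, with $c>0$. A transformer has two groups of windings and obeys $v_{\rm p}=T^Tv_{\rm s}$ and $i_{\rm s}=-Ti_{\rm p}$ for a real matrix $T$. The *driving-point behavior* is the set of port currents and voltages $(i,v)$ that extend to a locally integrable solution of all these equations.

**Theorem 6 (Passive and reciprocal behavior theorem, part 1).** *For $\mathcal B$ as in (2.2), these three statements are equivalent.*

1. *$\mathcal B$ is both passive and reciprocal.*
2. *$PQ^T=QP^T$, and $(P,Q)$ is a positive-real pair.*
3. *Some RLCT network has driving-point behavior $\mathcal B$.*

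**Theorem 7 (Passive and reciprocal behavior theorem, part 2).** *For $\hat{\mathcal B}$ as in (2.3), these two statements are equivalent.*

1. *$\hat{\mathcal B}$ is both passive and reciprocal.*
2. *$\hat{\mathcal B}$ has a realization with $M+M^T\ge0$ such that $\Sigma_iA=A^T\Sigma_i$, $\Sigma_iB=C^T$ and $D=D^T$ for some signature matrix $\Sigma_i$.*

## 5 Reciprocity and averaged realizations

The first two lemmas turn reciprocity into a symmetry of a proper transfer function.

**Lemma 8.** *$\mathcal B$ in (2.2) is reciprocal if and only if $PQ^T=QP^T$.*

**Proof.** Choose $Y,Z\in\mathbb R^{n\times n}[\xi]$ so that the columns of $\operatorname{col}(Y,Z)$ are a basis of the kernel of $[P\ \ {-Q}]$ over $\mathbb R(\xi)$. Since $\mathcal D_+$ is a vector space over that field, the trajectories of $\mathcal B$ in $\mathcal D_+$ are the pairs $(Yz,Zz)$ with $z\in\mathcal D_+$. For two of them, (2.1) gives

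$$v_b\star i_a-i_b\star v_a=z_b\star\big((Z^TY-Y^TZ)z_a\big).$$

As $z_a$ and $z_b$ are arbitrary, $\mathcal B$ is reciprocal if and only if $Z^TY=Y^TZ$.

If $PQ^T=QP^T$, we may take $(Y,Z)=(Q^T,P^T)$, and this condition holds. Conversely, if it holds, the $n$ independent rows of $[Z^T\ \ {-Y^T}]$ annihilate the kernel. Hence $[P\ \ {-Q}]=\Lambda[Z^T\ \ {-Y^T}]$ for some rational $\Lambda$, and $PQ^T-QP^T=\Lambda(Z^TY-Y^TZ)\Lambda^T=0$. ∎

**Lemma 9.** *Let $\mathcal B$ be as in (2.2), with $PQ^T=QP^T$. There are diagonal projections $\Pi_1$ and $\Pi_2=I-\Pi_1$ such that the variables*

$$u=\Pi_1i+\Pi_2v,\qquad y=\Pi_1v+\Pi_2i \tag{5.1}$$

*turn $\mathcal B$ into a behavior $\hat{\mathcal B}$ of the form (2.3), with*

$$\hat P=P\Pi_1-Q\Pi_2,\qquad \hat Q=Q\Pi_1-P\Pi_2,\qquad G=\Sigma_eG^T\Sigma_e,\quad\text{where }\Sigma_e=\Pi_1-\Pi_2.$$

*Moreover, $\hat{\mathcal B}$ is passive exactly when $\mathcal B$ is, and $(\hat P,\hat Q)$ is a positive-real pair exactly when $(P,Q)$ is.*

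**Proof.** Bring $[P\ \ Q]$ to row-reduced form and divide each row by its highest power of $\xi$. This gives a nonsingular rational $\Lambda$ such that $\Lambda[P\ \ Q]$ tends, as $\xi\to\infty$, to a matrix $[P_0\ \ Q_0]$ of rank $n$. In the limit, $P_0Q_0^T=Q_0P_0^T$. Let $\Pi_1$ select a maximal independent set of columns of $Q_0$.

Suppose $w^T(Q_0\Pi_1-P_0\Pi_2)=0$. Then $\Pi_2P_0^Tw=0$ and $w^TQ_0\Pi_1=0$, and maximality gives $w^TQ_0=0$. Hence

$$Q_0\Pi_1P_0^Tw=Q_0P_0^Tw=P_0Q_0^Tw=0,$$

and independence gives $\Pi_1P_0^Tw=0$. So $w^T[P_0\ \ Q_0]=0$, and $w=0$. Thus $\Lambda\hat Q$ has a nonsingular limit. It follows that $\hat Q$ is nonsingular and $G=(\Lambda\hat Q)^{-1}\Lambda\hat P$ is proper.

Expanding the products gives

$$\begin{aligned}\hat P\Sigma_e\hat Q^T-\hat Q\Sigma_e\hat P^T&=PQ^T-QP^T=0,\\ \hat P(\lambda)\hat Q(\mu)^T+\hat Q(\lambda)\hat P(\mu)^T&=P(\lambda)Q(\mu)^T+Q(\lambda)P(\mu)^T.\end{aligned}$$

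The first identity says that $G\Sigma_e=\Sigma_eG^T$. The substitution (5.1) permutes the variables, and $[\hat P\ \ {-\hat Q}]$ is the matching column permutation of $[P\ \ {-Q}]$. Together with the second identity, this shows that Definition 5 is unaffected. Definition 4 is unaffected because $u^Ty=i^Tv$. ∎

We now come to the main step.

**Lemma 10 (Averaging).** *Let $(A,B,C,D)$ be an observable realization of $\hat{\mathcal B}$ in (2.3), and suppose $G=\Sigma_eG^T\Sigma_e$ for a signature matrix $\Sigma_e$. Put $B'=C^T\Sigma_e$, $C'=\Sigma_eB^T$ and*

$$\tilde A=\frac12\begin{bmatrix}A+A^T&A-A^T\\ A-A^T&A+A^T\end{bmatrix},\qquad \tilde B=\frac12\begin{bmatrix}B+B'\\ B-B'\end{bmatrix},\qquad \tilde C=\frac12\begin{bmatrix}C+C'&C-C'\end{bmatrix}.$$

*Then $(\tilde A,\tilde B,\tilde C,D)$ is a realization of $\hat{\mathcal B}$ that satisfies (2.5) with $\Sigma_i=\operatorname{diag}(I_d,-I_d)$. It is passive if $(A,B,C,D)$ is.*

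**Proof.** The symmetry of $G$ means that

$$D=\Sigma_eD^T\Sigma_e\qquad\text{and}\qquad C'e^{A^Tt}B'=Ce^{At}B\quad(t\in\mathbb R). \tag{5.2}$$

The relations (2.5) can now be read off from the formulas.

Write the new state as $\tilde x=\frac12\operatorname{col}(x+x',\,x-x')$. The new state equations become

$$\dot x=Ax+Bu,\qquad \dot x'=A^Tx'+B'u,\qquad y=\tfrac12(Cx+C'x')+Du. \tag{5.3}$$

By (5.2), the outputs belonging to an input $u$ are

$$y(t)=\tfrac12\Big(Ce^{At}x(0)+C'e^{A^Tt}x'(0)\Big)+\int_0^tCe^{A(t-\tau)}Bu(\tau)\,d\tau+Du(t).$$

Since $(C,A)$ is observable, every $x'(0)$ is a finite sum $\sum_k(A^T)^kB'w_k$. Differentiating the second identity in (5.2) repeatedly gives

$$C'e^{A^Tt}x'(0)=Ce^{At}\sum_kA^kBw_k .$$

So the first term of $y(t)$ is $Ce^{At}x_0$, where $x_0=\frac12\big(x(0)+\sum_kA^kBw_k\big)$, and every $x_0\in\mathbb R^d$ arises in this way. Hence (5.3) and (2.4) have the same pairs $(u,y)$.

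Finally, by (5.3) and the first identity in (5.2), the quadratic form of the new realization is

$$\begin{aligned}\tilde m(\tilde x,u)&=\tfrac12m(x,u)+\tfrac12\Big(u^T(C'x'+Du)-x'^T(A^Tx'+B'u)\Big)\\ &=\tfrac12m(x,u)+\tfrac12m(x',-\Sigma_eu).\end{aligned}$$

This is nonnegative if $m$ is. ∎

**Remark 11.** Observability cannot be dropped. The passive realization $(A,B,C,D)=(-1,1,0,1)$ of $y=u$ averages to a realization of the larger behavior $\dot y+y=\dot u+u$. Passivity, in contrast, enters only in the last assertion. So Lemmas 1, 8 and 10 also give a signature symmetric realization of every reciprocal behavior of the form (2.3), which is another result of Hughes (2019).

## 6 Proof of the passive and reciprocal behavior theorem

Let $\mathcal U$ be the space of smooth $\mathbb R^n$-valued functions on $\mathbb R$ with compact support in $(0,\infty)$. The next lemma is contained in Hughes (2017, Theorem 13), apart from the form of condition 3. Appendix B proves it in full.

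**Lemma 12.** *For $\hat{\mathcal B}$ as in (2.3), these five statements are equivalent.*

1. *$\hat{\mathcal B}$ is passive.*
2. *$(\hat P,\hat Q)$ is a positive-real pair.*
3. *For each $(0,y_0)\in\hat{\mathcal B}$, the quantity $-\int_0^\infty u^T(y_0+Gu)\,dt$ is bounded above as $u$ ranges over $\mathcal U$.*
4. *The observable realization in Lemma 1 can be chosen to be passive.*
5. *$\hat{\mathcal B}$ has a passive realization.*

**PROOF OF THEOREM 7.** By Lemma 8, $\hat{\mathcal B}$ is reciprocal if and only if $G=G^T$.

**1 ⇒ 2.** Lemma 12 gives an observable passive realization. Apply Lemma 10 with $\Sigma_e=I$.

**2 ⇒ 1.** $\hat{\mathcal B}$ is passive by Lemma 12. Also $G=D+B^T(\xi\Sigma_i-A\Sigma_i)^{-1}B$ is symmetric, because $D$ and $A\Sigma_i$ are. ∎

**PROOF OF THEOREM 6.**

**1 ⇔ 2.** By Lemma 8, reciprocity is equivalent to $PQ^T=QP^T$. When this holds, Lemmas 9 and 12 show that $\mathcal B$ is passive exactly when $(P,Q)$ is a positive-real pair.

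**1 ⇒ 3.** Pass to $\hat{\mathcal B}$ by Lemmas 8 and 9. By Lemmas 12 and 10, $\hat{\mathcal B}$ has a realization $(A,B,C,D)$ such that $M+M^T\ge0$ and $\Sigma M$ is symmetric, where $\Sigma=\operatorname{diag}(-\Sigma_i,\Sigma_e)$. List first the coordinates at which $\Sigma$ is $+1$, and then the others. In this ordering the diagonal blocks of $M$ are symmetric and nonnegative definite, so

$$M=\begin{bmatrix}F_1^TF_1&-N^T\\ N&F_2^TF_2\end{bmatrix}$$

for some $F_1,F_2,N$. Take the transformer

$$\begin{bmatrix}v_1\\ v_4\end{bmatrix}=T^T\begin{bmatrix}v_2\\ v_3\end{bmatrix},\qquad \begin{bmatrix}i_2\\ i_3\end{bmatrix}=-T\begin{bmatrix}i_1\\ i_4\end{bmatrix},\qquad T=\begin{bmatrix}-N&F_2^T\\ F_1&0\end{bmatrix},$$

and put a unit resistor across each winding in groups 3 and 4. Then $v_3=-i_3=F_1i_1$ and $v_4=-i_4=F_2v_2$, and the remaining equations are

$$\operatorname{col}(v_1,i_2)=M\operatorname{col}(i_1,v_2).$$

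Thus there is one free winding for each coordinate of $z=\operatorname{col}(x,u)$. Where $\Sigma$ is $+1$, its current is $z_k$ and its voltage is $(Mz)_k$. Where $\Sigma$ is $-1$, these roles are exchanged.

Across the winding of each state coordinate $x_k$, connect a unit inductor if its sign in $\Sigma$ is $+1$, and a unit capacitor otherwise. In either case the element imposes $\dot x_k=-(Mz)_k=(Ax+Bu)_k$. The other $n$ windings are the ports. They carry $u$ and $y=Cx+Du$, assigned to currents and voltages exactly as in (5.1).

The network equations therefore reduce to (2.4), and every branch variable is a constant linear function of $(x,u)$. Hence the driving-point behavior is $\mathcal B$.

**3 ⇒ 1.** Tellegen's theorem states that

$$v^Ti=\sum_kv_k^Ti_k, \tag{6.1}$$

with the sum taken over the elements, whenever the voltages obey Kirchhoff's voltage law and the currents obey his current law. The voltages and currents may come from different trajectories and different instants. For network solutions, each transformer contributes zero to the sum.

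By Lemma 2, any two trajectories of $\mathcal B$ in $\mathcal D_+$ extend to network solutions in $\mathcal D_+$. By (6.1), $v_b\star i_a-i_b\star v_a$ is the sum of the same expressions for the resistors, inductors and capacitors. Each of these vanishes by (2.1). So $\mathcal B$ is reciprocal, and Lemmas 8 and 9 provide $\hat{\mathcal B}$.

It remains to check condition 3 of Lemma 12. A trajectory $(0,y_0)\in\hat{\mathcal B}$ is smooth by Lemma 1. Using Lemma 2, fix a smooth network solution that extends it. For $u\in\mathcal U$, add a smooth network solution that extends $(u,Gu)$ and vanishes for $t\le0$. Let $\mathcal E(t)\ge0$ be the energy stored in the inductors and capacitors along the sum. Then $\mathcal E(0)$ does not depend on $u$, and (6.1) gives

$$u^T(y_0+Gu)=v^Ti\ge\dot{\mathcal E}.$$

Integrating from $0$ to a time beyond the support of $u$ gives $-\int_0^\infty u^T(y_0+Gu)\,dt\le\mathcal E(0)$. So $\hat{\mathcal B}$ is passive, and hence so is $\mathcal B$. ∎

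**Remark 13.** If the observable realization has $d$ states, our network has $d$ inductors and $d$ capacitors. The longer construction of Hughes (2019) attains the least possible numbers (Hughes, 2018, Remark 10). That property is not part of Theorems 6 and 7, and we do not reprove it.

## 7 Example

The first example of Hughes (2019) is the uncontrollable Bott–Duffin behavior with

$$P=(\xi+1)(\xi^2+\xi+1),\qquad Q=(\xi+1)(\xi^2+\xi+4).$$

Normalizing a storage function computed there gives the observable realization

$$A=\begin{bmatrix}-1&2&0\\-2&0&0\\2&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\-1\end{bmatrix},\qquad C=\begin{bmatrix}-2&1&1\end{bmatrix},\qquad D=1.$$

It is passive, since $m(x,u)=(u-x_1+x_3)^2$. Lemma 10 yields

$$\tilde A=\begin{bmatrix}-1&0&1&0&2&-1\\0&0&0&-2&0&0\\1&0&-1&1&0&0\\0&2&-1&-1&0&1\\-2&0&0&0&0&0\\1&0&0&1&0&-1\end{bmatrix},\qquad \tilde B=\begin{bmatrix}-1\\1\\0\\1\\0\\-1\end{bmatrix},\qquad \tilde C=\tilde B^T\Sigma_i,$$

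with $\Sigma_i=\operatorname{diag}(I_3,-I_3)$ and $\tilde m=(\tilde x_1-\tilde x_3)^2+(u-\tilde x_4+\tilde x_6)^2$. The construction in Section 6 then gives a network with three inductors, three capacitors, two resistors and one transformer with integer turns ratios. The network in Hughes (2019) has two inductors and two capacitors.

## 8 Conclusions

When a proper transfer function is symmetric up to a signature, averaging an observable realization with its transpose makes it signature symmetric, keeps its behavior and preserves passivity. This reduces the passive and reciprocal behavior theorem to the theory of passivity alone, followed by reactance extraction. The cost is a larger number of inductors and capacitors than is necessary in general.

## Appendix A. Observable realizations and internal variables

**Proof of Lemma 1.** We use the shift realization of Fuhrmann (1976). The polynomial vectors $f$ with $\hat Q^{-1}f$ strictly proper have bounded degree, so they form a finite-dimensional real vector space. Let the columns of $R$ be a basis.

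For any polynomial vector $f$, splitting $\hat Q^{-1}f$ into its strictly proper and polynomial parts gives $f=Rx+\hat Qg$, with $x$ constant and $g$ polynomial. If $\hat Q^{-1}f$ is proper, $g$ is constant. Applying this to the columns of $\xi R$, $\hat P$ and $I$ defines $A,B,C,D$ and proves the three assertions in (2.6). In particular, $\hat Q^{-1}R=C(\xi I-A)^{-1}$. The columns of $R$ are independent over $\mathbb R$, so $(C,A)$ is observable.

By (2.6), every solution of (2.4) satisfies

$$\hat Q(\tfrac{d}{dt})y-\hat P(\tfrac{d}{dt})u=R(\tfrac{d}{dt})(\dot x-Ax-Bu)=0.$$

Conversely, let $(u,y)\in\hat{\mathcal B}$. After subtracting a solution of (2.4) with the same input, we may assume $u=0$. Then $(\det\hat Q)(\frac{d}{dt})y=0$, so $y$ is an exponential polynomial. Its one-sided Laplace transform $\eta$ is strictly proper, and $\hat Q\eta$ is polynomial. Hence $\hat Q\eta=Rx_0$ for some $x_0$. So $y(t)=Ce^{At}x_0$ for $t\ge0$, and for all $t$ by analyticity. ∎

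**Proof of Lemma 2.** Let $UHV$ be a Smith form of $H$, with $U,V$ unimodular and nonzero diagonal entries $h_1,\dots,h_r$. The function $f=(UH_0)(\frac{d}{dt})w$ is smooth. Since a solution exists, $f_k=0$ for $k>r$. For $k\le r$, solve $h_k(\frac{d}{dt})z_k=f_k$ with zero initial data at $t_0$ (any $t_0$ will do for the first assertion). Set the other entries of $z$ to zero. Then $\ell=V(\frac{d}{dt})z$ has the required properties. ∎

## Appendix B. The passivity lemma

We prove Lemma 12 through the implications 4 ⇒ 5 ⇒ 1 ⇒ 3 ⇒ 4 and 4 ⇒ 2 ⇒ 3, the first of which is trivial. The step 3 ⇒ 4 is the available storage argument of Willems (1972), with the parallelogram law used as in Molinari (1975). The step 2 ⇒ 3 embeds the system in a controllable one, in the spirit of Darlington synthesis. For such embeddings of uncontrollable behaviors, see Karikalan et al. (2014).

We need the following form of a theorem of Youla (1961, Theorem 2), also stated in Hughes (2017, Lemma 2).

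**Spectral factorization.** *Let $\Phi=\Phi^\sim\in\mathbb R^{n\times n}[\xi]$ have rank $r$, with $\Phi(j\omega)\ge0$ for all real $\omega$. Then $\Phi=KK^\sim$ for some $K\in\mathbb R^{n\times r}[\xi]$ such that $K(\lambda)$ has rank $r$ whenever $\operatorname{Re}\lambda<0$.*

When $r=0$, $K$ is empty. Throughout this appendix we write $P,Q$ for $\hat P,\hat Q$.

**5 ⇒ 1.** Let $(u,y,x)$ and $(\tilde u,\tilde y,\tilde x)$ solve (2.4) for a passive realization, with $(u,y)=(\tilde u,\tilde y)$ before $t_0$. Put $\delta=\tilde x(t_0)-x(t_0)$. The analytic function $Ce^{A(t-t_0)}\delta$ vanishes for $t<t_0$, hence everywhere. Subtracting $e^{A(t-t_0)}\delta$ from $\tilde x$, we may therefore assume $\tilde x(t_0)=x(t_0)$.

Since $m\ge0$, we have $\tilde u^T\tilde y\ge\frac{d}{dt}\frac12|\tilde x|^2$ almost everywhere. The right side is locally integrable. So $\int_{t_0}^{t_1}\tilde u^T\tilde y\,dt$ is defined in $(-\infty,\infty]$, and it is at least $-\frac12|x(t_0)|^2$.

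**1 ⇒ 3.** The trajectories $(0,y_0)$ and $(u,y_0+Gu)$ agree for $t<0$. Apply Definition 4 with $t_0=0$ and $t_1$ beyond the support of $u$.

**3 ⇒ 4.** Take the realization of Lemma 1, and define

$$J(x,u)=-\int_0^\infty u^T(Ce^{At}x+Gu)\,dt,\qquad V(x)=\sup_{u\in\mathcal U}J(x,u).$$

The function $V$ is finite by hypothesis. It is a supremum of affine functions, so it is convex and hence continuous. Since $J$ is a quadratic form in the pair $(x,u)$,

$$J(x+x',u+u')+J(x-x',u-u')=2J(x,u)+2J(x',u').$$

The map $(u,u')\mapsto(u+u',u-u')$ is a bijection of $\mathcal U^2$. Taking suprema therefore gives $V(x+x')+V(x-x')=2V(x)+2V(x')$. A continuous function obeying this parallelogram law is a quadratic form.

If $x\ne0$, observability provides $u\in\mathcal U$ with $\int_0^\infty u^TCe^{At}x\,dt<0$, and then $J(x,\varepsilon u)>0$ for small $\varepsilon>0$. So $V$ is positive definite. A change of state coordinates, with the corresponding change of $R$, preserves the conclusions of Lemma 1 and makes $V(x)=\frac12|x|^2$.

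Let $u\in\mathcal U$ be supported in $(0,h)$. Following it by an arbitrary element of $\mathcal U$ delayed by $h$ shows that

$$V(x(0))\ge-\int_0^hu^Ty\,dt+V(x(h)).$$

For fixed $x(0)$, the right side is continuous in $u\in L^2(0,h)$, so the inequality also holds for constant $u$. Rearranging, dividing by $h$ and letting $h\to0$ gives $m(x(0),u)\ge0$.

**4 ⇒ 2.** Put

$$L=[R\ \ Q],\qquad M'=\begin{bmatrix}-A&B\\-C&D\end{bmatrix},\qquad W=M'+M'^T.$$

Here $W\ge0$, since it is congruent to $M+M^T$ through $\operatorname{diag}(-I,I)$. By (2.6), $LM'=[-\xi R\ \ P]$, and therefore

$$P(\lambda)Q(\mu)^T+Q(\lambda)P(\mu)^T=(\lambda+\mu)R(\lambda)R(\mu)^T+L(\lambda)WL(\mu)^T. \tag{B.1}$$

Setting $\mu=\bar\lambda$ gives (a) of Definition 5.

For (b) and (c), we claim that a vector $w\in\mathbb C^n$ must vanish if

$$w^T[P\ \ Q](\lambda)=0\quad\text{and}\quad w^TL(\lambda)W=0. \tag{B.2}$$

Indeed, put $z=R(\lambda)^Tw$. The first equation gives $w^TL(\lambda)=[z^T\ \ 0]$ and $[z^T\ \ 0]M'=[-\lambda z^T\ \ 0]$. The second then gives $M'\operatorname{col}(z,0)=\operatorname{col}(\lambda z,0)$, that is, $Az=-\lambda z$ and $Cz=0$. Observability forces $z=0$, and the rank condition in (2.6) forces $w=0$.

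If $\operatorname{Re}\lambda\ge0$ and $\mu=\bar\lambda$, both terms on the right of (B.1) are nonnegative definite. The first equation in (B.2) then implies the second, which proves (b).

If $p^T(PQ^\sim+QP^\sim)=0$, then (B.1) with $\lambda=-\mu=j\omega$ shows that the polynomial $p^TLW$ vanishes on the imaginary axis, and hence identically. The claim with $w=p(\lambda)$ proves (c).

**2 ⇒ 3.** By continuity, (a) holds for $\operatorname{Re}\lambda\ge0$. So there is a spectral factorization $2(PQ^\sim+QP^\sim)=KK^\sim$. Put $E=P+Q$ and $F=P-Q$. Then

$$EE^\sim=FF^\sim+KK^\sim,\qquad E(\lambda)E(\bar\lambda)^T\ge F(\lambda)F(\bar\lambda)^T\quad(\operatorname{Re}\lambda\ge0).$$

If $\operatorname{Re}\lambda\ge0$ and $w^TE(\lambda)=0$, the inequality gives $w^TF(\lambda)=0$, and (b) gives $w=0$. So $S=E^{-1}[F\ \ K]$ has no poles in the closed right half-plane. Since $SS^\sim=I$, it is contractive on the imaginary axis, and in particular proper.

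Consider the enlarged system

$$E(\tfrac{d}{dt})b=F(\tfrac{d}{dt})a+K(\tfrac{d}{dt})e. \tag{B.3}$$

Its solutions in $\mathcal D_+$ satisfy $b=S\operatorname{col}(a,e)$. By causality and Plancherel's theorem, they obey

$$\int_{-\infty}^{t_1}\big(|a|^2+|e|^2-|b|^2\big)\,dt\ge0\quad\text{for all }t_1. \tag{B.4}$$

Also, each $(u,y)\in\hat{\mathcal B}$ gives a solution $(a,e,b)=(y+u,\,0,\,y-u)$ of (B.3), for which the integrand is $4u^Ty$.

We next show that $\Gamma=[F\ \ K\ \ {-E}]$ has rank $n$ at every $\lambda\in\mathbb C$. Suppose $w^T\Gamma(\lambda)=0$ with $w\ne0$, choosing $w$ real if $\lambda$ is real. Then $E(\lambda)$ is singular, so $\operatorname{Re}\lambda<0$ and $K(\lambda)$ has rank $r$.

By the Smith form, some unimodular matrix has $n-r$ rows, forming a matrix $U_2$, with $U_2K=0$. The rows of $U_2(\lambda)$ are independent, so they span the left kernel of $K(\lambda)$. Hence $w^T=g(\lambda)^TU_2(\lambda)$ for a real polynomial vector $g$, which can be taken constant if $\lambda$ is real and of degree at most one otherwise. Now $p=U_2^Tg$ satisfies $p^TKK^\sim=0$ and $p(\lambda)=w$. Since $w^T$ annihilates $E(\lambda)$ and $F(\lambda)$, it annihilates $P(\lambda)$ and $Q(\lambda)$. This contradicts (c).

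Consequently $\Gamma$ has a polynomial right inverse $\Gamma^+$. Given $(0,y_0)\in\hat{\mathcal B}$, let $w_0=\operatorname{col}(y_0,0,y_0)$, a smooth solution of (B.3). Choose a scalar $\chi\in\mathcal D_+$ equal to $1$ on $[0,\infty)$. Then

$$w_1=(I-\Gamma^+\Gamma)(\chi w_0)$$

is a solution of (B.3) in $\mathcal D_+$, and it equals $w_0$ for $t>0$.

For $u\in\mathcal U$, add to $w_1$ the solution $\operatorname{col}(Gu+u,\,0,\,Gu-u)$, which vanishes for $t\le0$. Apply (B.4) to the sum, with $t_1$ beyond the support of $u$. The integral over $(-\infty,0]$ is a finite constant $\kappa$ that depends only on $w_1$. Hence

$$\kappa+4\int_0^\infty u^T(y_0+Gu)\,dt\ge0\quad\text{for all }u\in\mathcal U,$$

which is condition 3. ∎
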